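# EFFICIENCY BOUNDS FOR MEASURES OF DISPERSION AS ROBUST AS THE pTH POWER DEVIATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For symmetric distributions, we consider all measures of dispersion that share the continuity of the $p$th power deviation, and ask how much efficiency they can guarantee relative to the standard deviation. Fourth moments are assumed finite in these comparisons. For $1\le p<2$, the supremum of the efficiencies that can be guaranteed over normal scale mixtures is $3p^2/(2p^2+4)$. This exceeds the bound of Bickel and Lehmann for the $p$th power deviation. The supremum is approached by an explicit family of measures, and it cannot be exceeded even over the family of Tukey models. The same measures retain the bound $p^2/4$ over all symmetric distributions and improve the bound over unimodal ones. In the unimodal case the supremum is shown to lie between .41 and .429 for $p=1$, and between .75 and .778 for $p=1.5$.

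*Key words and phrases.* Dispersion, asymptotic efficiency, standardized variance, $p$th power deviation, Tukey model, scale mixture, unimodality, information inequality.

## 1. Robustness of order p

Let $X$ have a distribution $F$ symmetric about $\mu$, and put $Y=|X-\mu|$ and $S(x)=P(Y>x)$. Following Bickel and Lehmann (1976), hereafter BL, we call a nonnegative functional $\tau$ a *measure of dispersion* if $\tau(aX+b)=|a|\tau(X)$ and if $\tau$ does not decrease when $Y$ becomes stochastically larger. Until Section 6, $\mu$ is known and equal to $0$.

The $r$th power deviation is $\tau_r=(EY^r)^{1/r}$. Its sample version has standardized asymptotic variance

$$V_r(F)=\frac{\kappa_r(F)-1}{r^2},\qquad\text{where}\quad \kappa_r(F)=\frac{EY^{2r}}{(EY^r)^2}. \tag{1.1}$$

For any random variable $Z$, we write $\kappa_r(Z)$ and $V_r(Z)$ for these quantities with $Y=|Z|$. By Lemma 4 of BL, $\kappa_r$ is nondecreasing in $r\ge1$.

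Fix $1\le p<q$. The standard of comparison is $\tau_q$, the main case being the standard deviation, $q=2$. Let $\mathcal F_0$ consist of the symmetric distributions with $0<EY^{2q}<\infty$. For a symmetric variable $Z$, let $\mathcal F(Z)$ consist of the members of $\mathcal F_0$ of the form $X=ZW$, with $W\ge0$ independent of $Z$. A uniform $Z$ gives the family $\mathcal F_1$ of unimodal distributions, by Khinchine's representation. A normal $Z$ gives the family $\mathcal F_2$ of normal scale mixtures.

We say that an estimator $\hat\tau$ of $\tau$ *guarantees efficiency $e$* over a family $\mathcal F$ if, for each $F\in\mathcal F$, we have $\tau(F)>0$ and

$$\sqrt n\,\bigl(\hat\tau/\tau(F)-1\bigr)\to N(0,v(F))\ \text{ in law},\qquad e\,v(F)\le V_q(F). \tag{1.2}$$

Theorem 4 and Lemma 5 of BL show that the efficiency guaranteed by the sample $p$th power deviation is exactly $p^2/q^2$ over $\mathcal F_0$, and exactly

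$$\frac{\kappa_q(Z)}{q^2\,[\,p^{-2}+V_p(Z)\,]} \tag{1.3}$$

over $\mathcal F(Z)$. Other competitors of the standard deviation have since been evaluated at particular distributions, notably Gini's mean difference by Gerstenberger and Vogel (2015) and the distance standard deviation by Edelmann, Richards and Vogel (2020). We know of no earlier improvement of (1.3) at the same degree of robustness.

To make this last condition precise, call $\tau$ *robust of order $p$* if it is finite whenever $\tau_p$ is, and

$$F_n\to F\ \text{weakly and}\ \tau_p(F_n)\to\tau_p(F)<\infty\quad\text{imply}\quad\tau(F_n)\to\tau(F). \tag{1.4}$$

This is continuity in the Wasserstein metric of order $p$. Let $e^*(\mathcal F;p,q)$ be the supremum of the efficiencies guaranteed over $\mathcal F$, taken over all measures of dispersion robust of order $p$ and all their estimators.

In Section 3 we show that, if $Z$ has a log-concave density, one can come arbitrarily close to (1.3) with $V_p(Z)$ replaced by $V_r(Z)$, for any $r\in(p,q]$. Section 4 gives an upper bound, which matches this for normal $Z$ when $p<2\le q$. Section 5 narrows the gap that remains for $\mathcal F_1$.

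The measures to be used have the following form. Let $r>p$, $\theta=r/p-1$ and $0\le\alpha<1$. Let $\Lambda$ be a finite nonzero measure on a bounded interval $[1,R]$, and write $dx^r$ for $rx^{r-1}dx$. Define

$$\tau^r(F)=\int\!\!\int_0^\infty D\bigl(S(x),S(x/\rho)\bigr)\,dx^r\,\Lambda(d\rho),\qquad D(s,u)=u^\theta\min\{s,(1-\alpha)u\}. \tag{1.5}$$

The function $D$ is considered only on the triangle $0\le s\le u\le1$.

**Lemma 1.** *The functional (1.5) is a measure of dispersion, robust of order $p$, and positive unless $Y=0$ almost surely.*

*Proof.* Equivariance and positivity are immediate. The order condition holds because $D$ is nondecreasing in each argument. By Markov's inequality,

$$x^{r-1}D\bigl(S(x),S(x/\rho)\bigr)\le x^{r-1}S(x/R)^{r/p}\le (R\tau_p)^{r-p}x^{p-1}S(x/R).$$

The right side is integrable when $\tau_p<\infty$. Under the hypothesis of (1.4), the integrands and these majorants converge almost everywhere, and the integrals of the majorants converge to the integral of their limit. The generalized dominated convergence theorem gives (1.4). □

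## 2. Estimation

We estimate (1.5) by replacing $S$ with the empirical survival function $\hat S$ of $Y_1,\dots,Y_n$. Let $D_1,D_2$ be the partial derivatives of $D$ at $(S(x),S(x/\rho))$, and put

$$\psi(y)=\frac1{r\tau^r}\int\!\!\int\bigl[D_1\,1(y>x)+D_2\,1(y>x/\rho)\bigr]\,dx^r\,\Lambda(d\rho). \tag{2.1}$$

**Lemma 2.** *Suppose that $0<EY^{2r}<\infty$, and that either $\alpha=0$, or $F$ is unimodal and $\Lambda$ has no atoms. Then $E\psi(Y)=1/p$, and $\sqrt n(\hat\tau/\tau-1)$ is asymptotically normal with mean zero and variance*

$$v(F)=E\psi^2(Y)-p^{-2}. \tag{2.2}$$

*Proof.* On the part of the triangle where $u\le u_0$, the function $D$ is Lipschitz with constant $(1+\theta)u_0^\theta$ in each argument. In particular its gradient at the origin is zero. Elsewhere it is continuously differentiable, except on the line $s=(1-\alpha)u$ when $\alpha>0$. For unimodal $F$, the function $S$ is strictly decreasing where it is positive, so for each $x$ at most one $\rho$ is exceptional. Thus $D$ is differentiable at $(s,u)=(S(x),S(x/\rho))$ for almost every $(x,\rho)$.

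Let $(\hat s,\hat u)$ be the empirical version of this point, and let $\Delta_n$ be the remainder in the linear expansion of $D(\hat s,\hat u)$ about $(s,u)$. With $\eta=\min(\theta,\frac12)$,

$$|\Delta_n|\le C(u+\hat u)^\eta\bigl(|\hat s-s|+|\hat u-u|\bigr).$$

The variable $\sqrt n\Delta_n$ tends to zero in probability and is bounded in $L^2$, so $E|\sqrt n\Delta_n|\to0$. By the inequalities of Cauchy–Schwarz, Jensen and Markov,

$$E|\sqrt n\Delta_n|\le C'u^{\eta+1/2}\le C''\min\{1,x^{-r(1+2\eta)}\},$$

which is integrable with respect to $dx^r$. The integrated remainder is therefore $o_P(n^{-1/2})$, and

$$\hat\tau^r-\tau^r=\frac{r\tau^r}{n}\sum_i\bigl[\psi(Y_i)-E\psi(Y)\bigr]+o_P(n^{-1/2}).$$

Since $0\le\psi(y)\le Cy^r$, the central limit theorem applies. Euler's identity $sD_1+uD_2=(r/p)D$ gives $E\psi(Y)=1/p$. □

## 3. The paired deviations

Take $\alpha=0$ and let $\Lambda$ be the unit mass at $R\ge1$. Then (1.5) becomes

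$$\tau^r(F)=\int_0^\infty S(x)\,S(x/R)^\theta\,dx^r. \tag{3.1}$$

For $R=1$ this is the classical Lorentz functional of $L^{p,r}$, but we shall want $R$ large. We call (3.1) a *paired deviation*, because for $p=1$, $r=2$ it is

$$\tau^2=E\min(Y_1^2,R^2Y_2^2),\qquad \hat\tau^2=\frac1{n^2}\sum_{i,j}\min(Y_i^2,R^2Y_j^2).$$

**Theorem 1.** *Let $1\le p<r\le q$ and $R\ge1$.*

*(i) The sample paired deviation guarantees efficiency $p^2/q^2$ over $\mathcal F_0$.*

*(ii) For every $Z$ with a symmetric log-concave density, it guarantees over $\mathcal F(Z)$ the efficiency*

$$\frac{\kappa_q(Z)}{q^2\bigl[\,p^{-2}+V_r(Z)+2\kappa_r(Z)(p^{-2}-r^{-2})R^{-r/(r+2)}\bigr]}. \tag{3.2}$$

For large $R$, (3.2) exceeds (1.3) whenever $V_r(Z)<V_p(Z)$. For uniform $Z$ we have $V_r(Z)=1/(2r+1)$, so this is always the case, and the choice $r=q$ gives

$$e^*(\mathcal F_1;p,q)\ge\frac{p^2(q+1)^2}{q^2(2q+1+p^2)}. \tag{3.3}$$

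For standard normal $Z$, the Cauchy–Schwarz inequality applied to $\operatorname{Cov}(|Z|^p,Z^2)=pE|Z|^p$ shows that $V_p(Z)>\frac12=V_2(Z)$ when $p<2$. Thus for $q=2$ a single measure retains the first of the three bounds of BL and improves the other two.

The proof uses the probability measure $\pi_0(dx)=S(x)\,dx^r/EY^r$ and the quantity

$$B=\int\!\!\int\frac{\pi_0(dx)\,\pi_0(dx')}{S\bigl(x\wedge(x'/R)\bigr)}.$$

Observe that

$$E\left[\frac{1(Y>x)}{S(x)}\,\frac{1(Y>x')}{S(x')}\right]=\frac1{S(x\wedge x')}, \tag{3.4}$$

and that $Y^r/EY^r=\int 1(Y>x)S(x)^{-1}\pi_0(dx)$ almost surely. Hence

$$B\le\int\!\!\int\frac{\pi_0(dx)\,\pi_0(dx')}{S(x\wedge x')}=\kappa_r(F). \tag{3.5}$$

If $X=ZW$, the right side is $\kappa_r(Z)\kappa_r(W)$. The next lemma shows that for large $R$ the factor $\kappa_r(Z)$ can essentially be removed, uniformly in $W$.

**Lemma 3.** *Let $Z$ have a symmetric log-concave density, and let $X=ZW$ with $0<EW^{2r}<\infty$. Put $k=\kappa_r(Z)$ and $\delta=R^{-r/(r+2)}$. Then*

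$$B\le\min(k,\,1+2k\delta)\,\kappa_r(W).$$

*Proof.* By (3.5) we may suppose $\delta\le\frac12$. Let $L=R^{1/(r+2)}$, so that $L^{-r}=L^2/R=\delta$. Let $N$ be the set of pairs of positive numbers with $x\vee x'\le L(x\wedge x')$.

Off $N$, bound the integrand of $B$ by $1/S(x\wedge x')$. This part of $B$ is at most

$$\frac{2}{(EY^r)^2}\int_0^\infty (x'/L)^rS(x')\,dx'^r=L^{-r}\kappa_r(F)=k\delta\,\kappa_r(W). \tag{3.6}$$

For the part over $N$, let $S_Z(z)=P(|Z|>z)$, and let $\zeta$ be independent of $W$ with distribution $S_Z(z)\,dz^r/E|Z|^r$. Put $\xi=W\zeta$. Since $S(x)=ES_Z(x/W)$,

$$\int h\,d\pi_0=\frac{E[W^rh(\xi)]}{EW^r}\qquad\text{for all } h\ge0.$$

Let $(W',\xi')$ be an independent copy of $(W,\xi)$. On $N$ we have $x\wedge(x'/R)\le L(x\wedge x')/R$. Using $W^rW'^r\le\frac12(W^{2r}+W'^{2r})$ and symmetry, we find that $(EW^r)^2$ times the part of $B$ over $N$ is at most

$$E\left[\frac{W^rW'^r\,1_N(\xi,\xi')}{S\bigl(L(\xi\wedge\xi')/R\bigr)}\right]\le E\left[\frac{W^{2r}\,1(\xi'\ge\xi/L>0)}{S(L\xi/R)}\right]. \tag{3.7}$$

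By the Cauchy–Schwarz inequality,

$$P(\zeta\ge z)\le \frac{E[|Z|^r;\,|Z|>z]}{E|Z|^r}\le\bigl(kS_Z(z)\bigr)^{1/2}.$$

The function $\log S_Z$ is concave, because the density of $Z$ is log-concave, and it vanishes at $0$. Since $2\delta\le1$, it follows that

$$P(\zeta\ge z)\le P(\zeta\ge z)^{2\delta}\le k^\delta S_Z(z)^\delta\le k^\delta S_Z(\delta z).$$

Averaging over $W'$ gives $P(\xi'\ge x/L)\le k^\delta S(\delta x/L)=k^\delta S(Lx/R)$ for $x>0$. Thus (3.7) is at most $k^\delta EW^{2r}$. Add (3.6) and use $k^\delta\le1+k\delta$. □

*Proof of Theorem 1.* Let $\pi(dx)=\tau^{-r}S(x)S(x/R)^\theta dx^r$, a probability measure. By (2.1), almost surely,

$$r\psi(Y)=\int\left[\frac{1(Y>x)}{S(x)}+\theta\,\frac{1(Y>x/R)}{S(x/R)}\right]\pi(dx).$$

Hence (3.4) gives

$$r^2E\psi^2=\int\!\!\int\left[\frac1{S(x\wedge x')}+\frac{2\theta}{S(x\wedge(x'/R))}+\frac{\theta^2}{S((x\wedge x')/R)}\right]\pi(dx)\,\pi(dx').$$

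The integrand is nondecreasing in each variable. Since $d\pi/d\pi_0$ is nonincreasing, $\pi$ is stochastically smaller than $\pi_0$, and replacing $\pi$ by $\pi_0$ can only increase the integral. Also $(x\wedge x')/R\le x\wedge(x'/R)$, and $2\theta+\theta^2=r^2/p^2-1$. Therefore

$$v(F)\le r^{-2}\kappa_r(F)+(p^{-2}-r^{-2})B-p^{-2}. \tag{3.8}$$

By (3.5), $v(F)\le p^{-2}(\kappa_r(F)-1)\le p^{-2}q^2V_q(F)$, which is (i).

For (ii), put

$$c=r^{-2}k+(p^{-2}-r^{-2})\min(k,1+2k\delta),$$

and note that $c\le p^{-2}k\le p^{-2}\kappa_q(Z)$. By (3.8) and Lemma 3,

$$v(F)\le c\,\kappa_r(W)-p^{-2}\le c\,\kappa_q(W)-\frac{c}{\kappa_q(Z)}=\frac{cq^2}{\kappa_q(Z)}\,V_q(F).$$

Finally, $c$ does not exceed the bracket in (3.2). □

**Remark 1.** If $F\in\mathcal F_0$ has no atom at its center, then $B\to1$ as $R\to\infty$, by (3.5) and dominated convergence. Then (3.8) gives $\limsup v(F)\le V_r(F)$. With $r=2$, the loss of efficiency at the normal distribution can thus be made arbitrarily small.

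**Remark 2.** The paired deviation is finite for some distributions with $\tau_p=\infty$, for example when $S(x)\sim1/(x^p\log x)$.

## 4. Nonexistence of a better bound

Let $\gamma\ge1$, and let $Z_\gamma$ have the distribution $G$ with density proportional to $\exp(-|z|^\gamma)$. Let $\mathcal T_\gamma\subset\mathcal F(Z_\gamma)$ be the family

$$(1-\varepsilon)G(x)+\varepsilon G(x/\lambda),\qquad 0<\varepsilon<1,\quad\lambda\ge1. \tag{4.1}$$

Up to a common scale factor, $\mathcal T_2$ is the family of contaminated normal models of Tukey (1960).

**Theorem 2.** *For $1\le p<q$ and $\gamma\ge1$,*

$$e^*(\mathcal F(Z_\gamma);p,q)\le e^*(\mathcal T_\gamma;p,q)\le\frac{\kappa_q(Z_\gamma)}{q^2\,(p^{-2}+\gamma^{-1})}, \tag{4.2}$$

*with equality throughout if $p<\gamma\le q$. In particular, for $1\le p<2\le q$,*

$$e^*(\mathcal F_2;p,q)=e^*(\mathcal T_2;p,q)=\frac{2p^2}{q^2(p^2+2)}\cdot\frac{\sqrt\pi\,\Gamma(q+\frac12)}{\Gamma^2(\frac{q+1}2)}. \tag{4.3}$$

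*For $q=2$ this equals $3p^2/(2p^2+4)$.*

Among measures as robust as the mean deviation, the supremum of the guarantees over normal scale mixtures, relative to the standard deviation, is therefore exactly $\frac12$. The mean deviation itself gives $3/(2\pi)$.

The definition of $e^*$ requires neither differentiability of the functional nor regularity of the estimator, so we need a form of the information inequality that assumes neither. The first half of its proof is the argument of Bahadur (1964) for Le Cam's theorem on superefficiency. The second half combines the standard two-point comparison with Baire's theorem.

**Lemma 4.** *Let $P_t$, for $t$ in an open interval, be a smooth curve in the interior of an exponential family, with Fisher information $I(t)>0$. Let $g$ be continuous. Suppose that $\sqrt n(T_n-g(t))\to N(0,v(t))$ in law under each $P_t$, with $v$ locally bounded. Then $g$ is locally Lipschitz, and $g'^2\le vI$ almost everywhere.*

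*Proof.* We may restrict attention to a bounded open interval on which $v$ and $I$ are bounded.

(a) We first prove the inequality at almost every point where $g$ is differentiable. Fix $h=\pm1$ and $\eta>0$. The bounded functions

$$a_n(t)=\bigl[\tfrac12-P_t\{\sqrt n(T_n-g(t))\ge-\eta\}\bigr]^+$$

tend to zero pointwise, and hence in $L^1$. Along a subsequence, therefore, $a_n(t+h/\sqrt n)\to0$ for almost every $t$.

Take such a $t$ at which $g'(t)$ exists, and consider the test that rejects $t$ when $\sqrt n(T_n-g(t))\ge hg'(t)-2\eta$. Along the subsequence, its power against $t+h/\sqrt n$ has lower limit at least $\frac12$. By local asymptotic normality and the Neyman–Pearson lemma, its level has lower limit at least $1-\Phi(\sqrt{I(t)})$. This forces $hg'(t)-2\eta\le\sqrt{v(t)I(t)}$. Now use both signs of $h$ and a sequence $\eta\downarrow0$.

(b) Let $C$ be the closed set of points having no neighborhood on which $g$ is Lipschitz. By (a) and continuity, $g$ is Lipschitz with the constant $\sup\sqrt{vI}$ on the closure of each interval complementary to $C$.

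Choose $M$ so large that the sets

$$A_m=\bigl\{t:\ P_t\{\sqrt n|T_n-g(t)|\le M\}\ge.9\ \text{ for all } n\ge m\bigr\}$$

cover the interval. They are closed, since $g$ is continuous and $P_t$ is continuous in total variation. If $C$ is nonempty, Baire's theorem gives an $m$ and an open interval $H$ with $\emptyset\ne C\cap H\subset A_m$.

Since $I$ is bounded, there is a $c>0$ such that $P_s^n$ and $P_t^n$ differ by at most $\frac12$ on every event when $\sqrt n|s-t|\le c$. For distinct and sufficiently close $s,t\in A_m$, take $n=\lfloor c^2/(s-t)^2\rfloor\ge m$. The events $\sqrt n|T_n-g(t)|\le M$ and $\sqrt n|T_n-g(s)|\le M$ have $P_t$-probabilities at least $.9$ and $.4$, so they intersect. Hence

$$|g(s)-g(t)|\le 2M/\sqrt n\le4M|s-t|/c.$$

After shrinking $H$ about a point of $C$, the function $g$ is Lipschitz on $C\cap H$. Splitting any compact subinterval of $H$ at its first and last points in $C$ shows that $g$ is Lipschitz on $H$. This contradiction proves that $C$ is empty. □

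*Proof of Theorem 2.* The first inequality in (4.2) follows from the inclusion of the families. For the second, suppose that $\tau$ is robust of order $p$ and that some estimator guarantees $e>0$ over $\mathcal T_\gamma$. Put $b=p/\gamma$. For large $\ell$ and $0\le t\le\ell$, let $F_t$ be the mixture (4.1) with

$$\varepsilon_t=\exp(-t),\qquad \lambda_t=\ell^{-1}\exp\{\ell/p+b(\ell-t)\}\ge1.$$

By (1.4), $g(t)=\log\tau(F_t)$ is continuous on $[0,\ell]$.

Attach to each observation the label of the component from which it came. The labeled observations follow a smooth curve in an exponential family, and the estimator is still a function of them. The information for the logarithm of the scale of $G$ is $\operatorname{Var}(\gamma|Z_\gamma|^\gamma)=\gamma$. Therefore, for $0<t<\ell$,

$$I(t)=\varepsilon_t\left[\frac1{1-\varepsilon_t}+\gamma b^2\right].$$

The mixing variable satisfies $EW^{2q}\le\lambda_t^qEW^q$ and $EW^q\ge\varepsilon_t\lambda_t^q$, so $\kappa_q(W)\le1/\varepsilon_t$. By (1.2),

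$$v(F_t)\le A^2/\varepsilon_t,\qquad\text{where}\quad A^2=\frac{\kappa_q(Z_\gamma)}{e\,q^2}.$$

Apply Lemma 4 to the logarithm of the estimator. It gives

$$g(0)-g(\ell)\le A\int_0^\ell\left[\frac1{1-\varepsilon_t}+\gamma b^2\right]^{1/2}dt=A\ell\sqrt{1+\gamma b^2}+O(1). \tag{4.4}$$

By equivariance, $g(0)=(p^{-1}+b)\ell-\log\ell+\log\tau(G)$. At the other end, $\varepsilon_\ell\to0$ and $\varepsilon_\ell\lambda_\ell^p=\ell^{-p}\to0$ as $\ell\to\infty$, so $g(\ell)\to\log\tau(G)$ by (1.4). Dividing (4.4) by $\ell$ and passing to the limit, we obtain

$$A^2\ge\frac{(p^{-1}+b)^2}{1+\gamma b^2}=p^{-2}+\gamma^{-1}.$$

This proves (4.2).

The density of $Z_\gamma$ is log-concave, and $V_\gamma(Z_\gamma)=1/\gamma$. If $p<\gamma\le q$, Theorem 1 with $r=\gamma$ and $R\to\infty$ therefore gives equality. Formula (4.3) follows from the absolute moments of the normal distribution. □

**Remark 3.** The upper bound does not depend on allowing heavy contamination. Fix $\varepsilon_0\in(0,1)$, and suppose that $\tau$ is positive at the mixture of $G$, with weight $\varepsilon_0$, and the point mass at zero. Then the bound in (4.2) applies to $\tau$ even if (1.2) is required only for $\varepsilon\le\varepsilon_0$. Indeed, start the path at $t_0=-\log\varepsilon_0$. By equivariance and (1.4), $g(t_0)=\log\lambda_{t_0}+O(1)$, and the rest of the proof is unchanged.

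## 5. Unimodal distributions

In this section $q=r=2$. The bound (3.3) can be improved by taking $\alpha>0$ in (1.5), which amounts to trimming small deviations.

**Theorem 3.**

$$.41\le e^*(\mathcal F_1;1,2)\le\frac37,\qquad \frac34\le e^*(\mathcal F_1;\tfrac32,2)\le\frac{\sqrt3\,\pi}7.$$

Table 5.1 collects the results for these two values of $p$.

| Family | $p$ | $p$th power deviation | Theorem 1, $R\to\infty$ | Theorem 3 | Upper bound |
|---|---|---|---|---|---|
| $\mathcal F_1$ | 1 | .338 | .375 | .410 | .429 |
| $\mathcal F_1$ | 1.5 | .648 | .698 | .750 | .778 |
| $\mathcal F_2$ | 1 | .477 | .500 | | .500 |
| $\mathcal F_2$ | 1.5 | .782 | .794 | | .794 |

Table 5.1. Guaranteed efficiency relative to the standard deviation. The entry .782 is computed from (1.3); the report version of BL prints .851, which does not agree with its own formula.

For a variable $\xi>0$ with a nonincreasing density and $\alpha$th quantile $c$, put

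$$V^{(\alpha)}(\xi)=\frac{\operatorname{Var}\,(\xi^2-c^2)^+}{4\,(E[\xi^2;\,\xi>c])^2}.$$

This is the standardized variance of BL's trimmed standard deviation when the trimming is from below only. We write $\beta=1-\alpha$.

**Lemma 5.** *Let $(p,\alpha,e)$ be $(1,.7,.41)$ or $(\frac32,\frac12,\frac34)$. If $\xi$ has a nonincreasing density on $(0,\infty)$ and $E\xi^4<\infty$, then*

$$p^{-2}+V^{(\alpha)}(\xi)\le\kappa_2(\xi)/(4e).$$

*Proof.* Rescale so that $c=1$, and put $m_j=E[\xi^j;\,\xi>1]$. Then

$$4V^{(\alpha)}(\xi)=\frac{m_4-2\alpha m_2+\alpha\beta}{m_2^2}-1.$$

A variable with a nonincreasing density on $(0,\infty)$ is a scale mixture of uniform variables, and so has $\kappa_1\ge\frac43$ and $\kappa_2\ge\frac95$. We apply this on each side of $1$.

First, $s=E[\xi^2\mid\xi\le1]\le\frac13$ and $E[\xi^4\mid\xi\le1]\ge\frac95s^2$. Therefore

$$\kappa_2(\xi)\ge\frac{m_4+\frac95\alpha s^2}{(m_2+\alpha s)^2}\ge\frac{m_4+\alpha/5}{(m_2+\alpha/3)^2},$$

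because the derivative of the middle expression in $s$ has the sign of $\frac95sm_2-m_4<0$. It thus suffices to prove

$$\frac{m_4+\alpha/5}{e\,(m_2+\alpha/3)^2}-\frac{m_4-2\alpha m_2+\alpha\beta}{m_2^2}-\Bigl(\frac4{p^2}-1\Bigr)\ge0. \tag{5.1}$$

Next, the density is at most $\alpha$ on $(1,\infty)$, so $m_2\ge\alpha\int_1^{1/\alpha}x^2dx$. With $z=3m_2/\beta$, this gives

$$z\ge\frac{1+\alpha+\alpha^2}{\alpha^2},\qquad \frac{m_2}{m_2+\alpha/3}\ge1-\alpha^3.$$

In both cases $(1-\alpha^3)^2>e$, so the left side of (5.1) increases with $m_4$. Given $\xi>1$, the variable $\xi^2-1$ has a nonincreasing density and mean $z/3-1$. Hence

$$m_4\ge\beta\,(4z^2-6z+9)/27,$$

and it is enough to check (5.1) at this value of $m_4$.

For $p=1$ we have $z\ge219/49$, and the left side of (5.1) becomes

$$\frac{100\,(40z^2-60z+216)}{41\,(3z+7)^2}-\frac{67z^2-186z+279}{9z^2}.$$

It has the sign of

$$11277z^4-100740z^3+277138z^2-106764z-560511.$$

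This polynomial exceeds $4000$ at $z=219/49$. Its derivative is $z(45108z^2-302220z+554276)-106764$. The quadratic factor always exceeds $48000$, so the derivative is positive for $z\ge3$.

For $p=\frac32$ we have $z\ge7$, and the left side of (5.1) becomes

$$\frac{160z^2-240z+576}{45\,(z+1)^2}-\frac{31z^2-90z+135}{9z^2}.$$

It has the sign of $5z^2(z-10)^2+(146z^2-900z-675)$, which is positive for $z\ge7$. □

*Proof of Theorem 3.* Each $\mathcal T_\gamma$ is contained in $\mathcal F_1$, and $\kappa_2(Z_\gamma)=\Gamma(5/\gamma)\Gamma(1/\gamma)/\Gamma^2(3/\gamma)$. This equals $2$ for $\gamma=6$ and $4\pi/(3\sqrt3)$ for $\gamma=3$. These two choices in (4.2) give the upper bounds.

For the lower bounds, take $(p,\alpha,e)$ as in Lemma 5, let $R\ge4$, and use (1.5) with $\Lambda(d\rho)=(1-1/\rho)\,d\rho/\rho$ on $[1,R]$. Let $F\in\mathcal F_1$. The substitution $t=x/\rho$ gives

$$\tau^2=\int_0^\infty A_t\,\frac{dt}t,\qquad A_t=\int_t^{Rt}D(S(x),S(t))\,2(x-t)\,dx.$$

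Correspondingly, $\psi=\int\psi_t\,\Pi(dt)$, where $\Pi(dt)=A_t\,dt/(t\tau^2)$ is a probability measure on $\{t:S(t)>0\}$ and

$$\psi_t(y)=\frac1{2A_t}\int_t^{Rt}\bigl[D_1\,1(y>x)+D_2\,1(y>t)\bigr]\,2(x-t)\,dx.$$

The function $\psi_t$ vanishes for $y\le t$, and $E\psi_t(Y)=1/p$ by Euler's identity.

Let $\xi$ have the distribution of $Y-t$ given $Y>t$. Its density is nonincreasing. If $c$ is its $\alpha$th quantile, then $D_1=S(t)^\theta1(x-t>c)$. Put $M=(R-1)^2t^2-c^2$. If $M\le0$, then $\psi_t$ is constant on $y>t$. Otherwise, given $Y>t$, the variable $S(t)\psi_t(Y)$ differs by a constant from

$$\frac{H}{2(\beta c^2+EH)},\qquad H=\min\{(\xi^2-c^2)^+,M\}.$$

Its conditional variance is

$$\frac14\left[\frac{EH^2}{(EH)^2}-1\right]\left[\frac{EH}{\beta c^2+EH}\right]^2.$$

Both brackets are nondecreasing in $M$; for the first, differentiate and use $EH^2\le M\,EH$. The conditional variance is thus at most its limit $V^{(\alpha)}(\xi)$. Writing $U_t=E[(Y-t)^+]^2$, we conclude from Lemma 5 that

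$$E\psi_t^2\le\frac{\kappa_2(\xi)}{4e\,S(t)}=\frac{E[(Y-t)^+]^4}{4e\,U_t^2}\le\frac{\kappa_2(F)}{4e}\Bigl(\frac{U_0}{U_t}\Bigr)^2.$$

By Minkowski's inequality,

$$E\psi^2\le\frac{\kappa_2(F)}{4e}\left[\int\frac{U_0}{U_t}\,\Pi(dt)\right]^2. \tag{5.2}$$

It remains to show that the last integral tends to $1$ as $R\to\infty$, uniformly in $F$. Let $L=\sqrt R$. In the identity

$$U_0-U_t=2\int_0^\infty\min(x,t)S(x)\,dx,$$

the range $x>Lt$ contributes at most $U_t/(L-1)$. Also $A_t\le S(t)^\theta U_t$. With the nondecreasing function $J(\rho)=\int S(x)S(x/\rho)^\theta dx^2$, we obtain

$$\int\Bigl(\frac{U_0}{U_t}-1\Bigr)\Pi(dt)\le\frac1{L-1}+\frac1{\tau^2}\int_0^L\min(1,\rho^{-1})\,J(\rho)\,\frac{d\rho}\rho. \tag{5.3}$$

Hölder's inequality, with exponents $1+\theta$ and $(1+\theta)/\theta$, gives $J(\rho)\le\rho^{2-p}J(1)$. The last integral in (5.3) is therefore at most $J(1)/(2-p)+J(L)\le3J(L)$. On the other hand, $D(s,u)\ge\beta su^\theta$, so

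$$\tau^2\ge\beta\int_L^RJ(\rho)\,(1-\rho^{-1})\frac{d\rho}\rho\ge\frac\beta4\,J(L)\log R.$$

The left side of (5.3) is thus at most

$$\delta_R=\frac1{\sqrt R-1}+\frac{12}{\beta\log R}.$$

In both cases $4e>p^2$, so $(1+\delta_R)^2/(4e)\le p^{-2}$ for large $R$. Then (2.2) and (5.2) give

$$v(F)\le(1+\delta_R)^2\,V_2(F)/e\qquad\text{for all }F\in\mathcal F_1.$$

Letting $R\to\infty$ completes the proof. □

**Remark 4.** We have not determined $e^*(\mathcal F_1;p,2)$ exactly, nor whether the supremum (4.3) is attained. The error bounds in $R$ are crude, particularly in this section, and are not meant as a guide to the choice of $R$ in finite samples.

## 6. Unknown center of symmetry

The upper bounds hold all the more when $\mu$ is unknown. The next theorem shows that the lower bounds of Theorem 1(ii), Theorem 2 and Theorem 3, which all concern unimodal distributions, also remain valid. One may take $\hat\mu$ to be the sample mean. As in Theorem 5 of BL, the reason is that symmetry makes the first-order effect of a shift vanish.

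**Theorem 4.** *Let $\tau$ be given by (1.5), with $r>p\ge1$ and with either $\alpha=0$ or $\Lambda$ free of atoms. Let $F$ be symmetric and unimodal about $\mu$, with $0<EY^{2r}<\infty$. If $\sqrt n(\hat\mu-\mu)$ is bounded in probability, then replacing $|X_i-\mu|$ by $|X_i-\hat\mu|$ changes $\hat\tau$ by $o_P(n^{-1/2})$.*

*Proof.* Take $\mu=0$. By truncating $\hat\mu$ we may assume $|\hat\mu|\le h=M/\sqrt n$ for a fixed $M$. Let $\tilde S$ and $\tilde\tau$ be computed from the $|X_i-\hat\mu|$. Then

$$\sqrt n\,|\tilde S(x)-\hat S(x)|\le N_n(x)=n^{-1/2}\,\#\{i:|Y_i-x|\le h\}.$$

Let $f$ be the density of $Y$ on $(0,\infty)$. For almost every $x$, $N_n(x)\to2Mf(x)$ in probability. Since $r>1$, a possible atom at zero is negligible in the limit

$$E\int N_n\,dx^r=\sqrt n\,E\bigl[(Y+h)^r-((Y-h)^+)^r\bigr]\to2Mr\,EY^{r-1}=\int2Mf\,dx^r.$$

By Scheffé's lemma, $N_n\to2Mf$ in $L^1(P\times dx^r)$.

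Now replace the difference of the integrands of $\tilde\tau^r$ and $\hat\tau^r$ by its linear approximation with coefficients $D_1,D_2$. By the smoothness of $D$ noted in the proof of Lemma 2, the error is at most

$$n^{-1/2}\,\omega_n(x,\rho)\,[N_n(x)+N_n(x/\rho)],$$

where $\omega_n$ is uniformly bounded and tends to zero in probability for almost every $(x,\rho)$. By the $L^1$ convergence of $N_n$, the integrated error is $o_P(n^{-1/2})$. With $\varphi(x)=\psi(|x|)$, it follows that

$$\tilde\tau^r-\hat\tau^r=\frac{r\tau^r}n\sum_i\bigl[\varphi(X_i-\hat\mu)-\varphi(X_i)\bigr]+o_P(n^{-1/2}). \tag{6.1}$$

From (2.1),

$$\psi'(y)=\tau^{-r}y^{r-1}\int\bigl[D_1(S(y),S(y/\rho))+\rho^rD_2(S(\rho y),S(y))\bigr]\Lambda(d\rho).$$

This is continuous for $y>0$ by dominated convergence. Hence $\varphi'$ is continuous, odd, and bounded by $C|x|^{r-1}$. By symmetry $E\varphi'(X)=0$, and the law of large numbers and dominated convergence give

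$$\sup_{|d|\le h}\Bigl|\frac1n\sum_i\varphi'(X_i-d)\Bigr|\to0\quad\text{in probability}.$$

By the mean value theorem, (6.1) is $o_P(n^{-1/2})$. Since $\hat\tau\to\tau>0$ in probability, the result follows. □
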